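# Self-Tuning Estimation of Exogenous Faults without Fault-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the optimal model-based linear estimator of an additive actuator or sensor fault can be learned from one closed-loop record in which faults may be present at all times. The plant is linear and time-invariant with Gaussian noise, and its matrices, order and noise covariances are unknown. We assume that the fault channels are known, that the faults are exogenous and can be isolated at every frequency, and that a recorded random probing signal is added to the input. Performance is measured by the regret, the accumulated squared difference from the model-based estimate. With faults of bounded power and probing of constant variance, the regret is $O_P(\log T)$ under any causal controller that keeps the power of the loop bounded. If the signals grow like $k^a$, the probing decays like $k^{-b}$ with $b<1/2$, and the input depends on the probing in a Lipschitz way, the regret is $O_P(T^{4a+2b})$ for $0<4a+2b<1$. Lower bounds show that these orders are optimal in the worst case. Model-based performance can be recovered throughout this class if and only if $4a+2b<1$.

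## 1 Introduction

When the plant and its noise covariances are known, additive faults can be estimated with minimum variance and without any model of their evolution [7, 23]. Data-driven fault estimation aims at the same performance when no plant model is available. Existing methods fall into two groups.

Methods in the first group begin with a clean experiment. Wan, Keviczky, Verhaegen and Gustafsson [20] identify predictor Markov parameters from fault-free data and use them to build a receding horizon estimator. They point out that the identification errors multiply the faults and the online signals, and they limit the damage by a mixed-norm design. Recursive filters were developed in [16, 19]. For noise-free records, [2] relates the convergence of data-driven input reconstruction to the invariant zeros.

Methods in the second group use faulty data. In [17], the faults are described by a dictionary. The closest work is that of Gleizer [8], who shows that subspace identification can recover the nominal system matrices consistently without nominal data. He also treats unknown fault matrices, which we do not. To our knowledge, neither group provides convergence to the minimum-variance estimator from faulty closed-loop data, or a limit on the speed of such convergence.

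Two difficulties remain. A design based on one finite experiment keeps its identification errors forever, and it relies on the plant having been healthy during that experiment. Continued identification during operation, on the other hand, cannot separate faults from noise. The noise covariances, on which the optimal estimator depends, are in general not identifiable from faulty data (see Section 6, and [13] for a related result).

We show that the optimal estimator can be learned nevertheless, and we determine the rate. Under the assumptions of Section 2, which include known fault channels, exogenous faults and random probing, the results are as follows.

- For faults of bounded power and constant probing, one algorithm attains regret $O_P(\log T)$ against the infinite-horizon optimum. The plant may be unstable and non-minimum phase. The controller may be unknown, discontinuous and adaptive, provided it keeps the power of the loop bounded.
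- For signals growing like $k^a$ and probing decaying like $k^{-b}$, under a Lipschitz condition, the same algorithm attains $O_P(T^{4a+2b})$ when $0<4a+2b<1$.
- No estimator, linear or nonlinear, improves these orders over the whole class. With constant probing, the critical growth rate of a fault is $k^{1/4}$.

Several ingredients are borrowed. Random inputs are known to permit identification under arbitrary exogenous disturbances [9, 18]. The triangular structure of closed-loop instrumental variables appears, for example, in [1]. We use parity relations [4], a row search in the manner of [11], and diminishing or occasional probing [3, 15]. Removing noise by means of a signal-free reference is the principle of adaptive noise cancelling [10, 22]. The lower bound uses a prior in the style of the van Trees inequality [6]. The contribution here is to show that the inverse, the reference and the canceller can all be learned from the same faulty closed-loop record, at the optimal rate.

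Section 2 formulates the problem, and Section 3 expresses the model-based optimum through parity relations. Section 4 presents the self-tuning estimator, and Section 5 the lower bounds. Examples follow in Section 6. The theorems are proved in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notations

The Euclidean and spectral norms are written $|\cdot|$, and $X^\dagger$ is the pseudo-inverse. The letter $\kappa$ denotes a constant that may change between lines. We write $X_T=O_P(x_T)$ if $X_T/x_T$ is bounded in probability.

Signals vanish for $k\le0$. The symbol $q$ denotes the unit delay and also a complex variable. Let $\mathcal W$ be the set of real matrix series $X=\sum_{i\in\mathbb Z}X_iq^i$ with $\|X\|_1=\sum|X_i|<\infty$, and let $\mathcal W_+$ be its causal elements. The causal part of $X$ is $[X]_+$, the Euclidean norm of its coefficients is $\|X\|_2$, and $X^\sim(q)=X(1/q)^{\mathrm T}$.

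Let $\Phi=\Phi^\sim\in\mathcal W$ be rational and positive definite on the unit circle. Then $\Phi=\Delta\Delta^\sim$ with $\Delta,\Delta^{-1}\in\mathcal W_+$ [12]. For $X\in\mathcal W$, the Wiener–Hopf equation $[Y\Phi]_+=[X]_+$ therefore has the unique solution
$$
Y=\mathrm{WH}(X,\Phi)=[X(\Delta^\sim)^{-1}]_+\Delta^{-1}
$$
in $\mathcal W_+$. Since $Y\mapsto[Y\Phi]_+$ has a bounded inverse, a Neumann series gives, for $(X',\Phi')$ near $(X,\Phi)$,
$$
\|\mathrm{WH}(X',\Phi')-\mathrm{WH}(X,\Phi)\|_1\le\kappa\big(\|X'-X\|_1+\|\Phi'-\Phi\|_1\big).\tag{1}
$$

### 2.2 System description

For $k\ge1$ and a fixed initial state, consider
$$
\begin{aligned}
\xi(k+1)&=A\xi(k)+B\big(u(k)+S_af(k)\big)+w(k),\\
y(k)&=C\xi(k)+D\big(u(k)+S_af(k)\big)+S_sf(k)+v(k),
\end{aligned}\tag{2}
$$
with $u(k)\in\mathbb R^{n_u}$. The noises $w,v$ are independent zero-mean white Gaussian sequences with covariances $\Sigma_w\ge0$ and $\Sigma_v>0$. The columns of $[S_a;S_s]$ are distinct unit vectors, so each component of $f$ acts on one actuator or one sensor. Only $S_a$ and $S_s$ are known.

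**Assumption 1.** $(C,A)$ is observable, $(A,B)$ is stabilizable, and $(A,\Sigma_w^{1/2})$ has no uncontrollable mode on the unit circle.

Observability is no restriction, since unobservable states can be deleted. The input is
$$
u(k)=u_c(k)+\eta(k).\tag{3}
$$
The controller output $u_c(k)$ is any measurable function of $k$ and of $y(l),\eta(l)$ for $l<k$. If $D=0$, it may also depend on $y(k)$.

The probing samples $\eta(k)$ are recorded. They are independent of each other and of $(w,v)$, have zero mean, and satisfy
$$
\mathrm E\,\eta(k)\eta(k)^{\mathrm T}=\sigma^2k^{-2b}I,\qquad \mathrm E|\eta(k)|^4\le\kappa k^{-2b},
$$
where the user chooses $\sigma>0$ and $0\le b<1/2$. This covers both decaying white noise and increasingly rare pulses. Put $\tilde\eta(k)=\sigma^{-2}k^{2b}\eta(k)$.

**Assumption 2.** The sequence $f$ is deterministic, and for some $a\ge0$, almost surely,
$$
\sum_{k\le T}\big(|f(k)|^2+|\xi(k)|^2+|u(k)|^2\big)=O(T^{1+2a}).
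$$

Random faults independent of $(w,v,\eta)$ are covered by conditioning. The faults need not be sparse, smooth or stationary, and they need never vanish.

**Assumption 3.** Either $a=b=0$, or the following holds. For each $m$ there is a constant $\kappa_m$ such that, for every $k$, replacing $\eta(k-m),\dots,\eta(k)$ by zero changes $u(k)$ by at most $\kappa_m\sum_{i=0}^m|\eta(k-i)|$, almost surely.

Linear time-invariant controllers, with or without saturation, satisfy the second alternative.

### 2.3 Problem formulation

Let $n$ be the dimension of the reachable subspace of $(A,B)$. Choose $K_0$ so that $A_0=A+BK_0$ is nilpotent on that subspace. Then $A_0$ is Schur stable and $A_0^nB=0$. Put
$$
z=[u;y],\qquad S=[-S_a;S_s],\qquad C_0=[K_0;C+DK_0],\qquad \ell=u+S_af-K_0\xi .
$$
The system (2) becomes
$$
z=N(q)\ell+\nu+Sf,\qquad N(q)=[I;D]+\sum_{i=1}^nC_0A_0^{i-1}Bq^i.\tag{4}
$$
Here $\nu=C_0\xi_w+[0;v]$, with $\xi_w(k+1)=A_0\xi_w(k)+w(k)$ and $\xi_w(1)=\xi(1)$.

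The process $\nu$ does not depend on the controller, the probing or the faults. It is the sum of a stationary Gaussian process and a transient whose moments decay geometrically. Write $\Sigma_\nu(m)$ for the lag-$m$ covariance of the stationary part and $\Phi_\nu=\sum_m\Sigma_\nu(m)q^m$ for its spectrum. All spectra and variances below refer to stationary parts.

We estimate the first fault component $f_1$. The other components are treated in the same way. Let $s$ be the first entry of $S^{\mathrm T}z$, and let $h$ collect the entries of $z$ that carry no fault. By (4),
$$
s=N_s\ell+\nu_s+f_1,\qquad h=N_h\ell+\nu_h .
$$

A row filter $\Theta\in\mathcal W_+$ is *decoupled* if it annihilates $N$ and all columns of $S$ but the first. This says that its output is unaffected by $u$ and by the other faults. Equivalently,
$$
\Theta z=\Lambda s-Wh\quad\text{with}\quad\Lambda N_s=WN_h,\tag{5}
$$
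and then $\Theta z=\Lambda f_1+\Theta\nu$.

**Assumption 4.** Some decoupled filter has a fault response $\Lambda$ with no zero on the unit circle.

Fix a delay $\tau\ge0$. The *bias* of a decoupled filter is $\|\Lambda-q^\tau\|_2$, which is the worst-case mean error in estimating $f_1(k-\tau)$ over faults of unit energy. Its *variance* is that of $\Theta\nu$. Assumption 4 holds whenever an unbiased filter exists, and it also admits non-minimum-phase zeros.

The *optimal estimator* $f^\star=\Theta_\star z=\Lambda_\star s-W_\star h$ has the least variance $V_\star$ among the decoupled filters of least bias. When unbiased filters exist, it is the minimum-variance unbiased one. It is then at least as good as every unbiased receding horizon estimator.

Our goal is a causal estimate $\hat f$, computed from $z$ and $\eta$, with small regret
$$
R_T=\sum_{k\le T}|\hat f(k)-f^\star(k)|^2 .
$$
The relevant rate turns out to be
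$$
\psi(T)=\sum_{k\le T}k^{\gamma-1},\qquad\gamma=4a+2b .
$$
It has order $\log T$ if $\gamma=0$ and order $T^\gamma$ otherwise.

## 3 Parity-based optimal fault estimation

We first express $f^\star$ through quantities that faults cannot corrupt. Put $L=2n_un$.

Let $\alpha$ be the monic polynomial of least degree such that $\alpha N_s=\beta N_h$ for some polynomial row $\beta$. Among such rows of degree at most $L$, take $\beta$ of least norm $\|\beta\|_2$.

Let $\mathcal V$ be the space of polynomial rows $\vartheta$ of degree at most $L$ with $\vartheta N_h=0$. For each index $i$, consider the elements of $\mathcal V$ whose constant coefficient has the form $(0,\dots,0,1,*,\dots,*)$, with the $1$ in position $i$. If there are any, select the one of least norm. Stack the selected rows into a matrix $P$.

The two resulting residuals are
$$
r=\alpha s-\beta h=\alpha f_1+\varrho,\qquad p=Ph=P\nu_h,\tag{6}
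$$
where $\varrho=\alpha\nu_s-\beta\nu_h$. Let $\Phi_p$ be the spectrum of $p$, and put $\Phi_{\varrho p}=\sum_m\mathrm E[\varrho(k)p(k-m)^{\mathrm T}]q^m$. If $P$ has no rows, all terms involving $p$ are omitted below.

**Theorem 1.** *Under Assumptions 1 and 4, $\alpha$ and $\beta$ exist and have degree at most $L$. Both $\alpha\alpha^\sim$ and $\Phi_p$ are positive definite on the unit circle. The optimal estimator is unique and equals*
$$
f^\star=G_\star r-Q_\star p,\qquad G_\star=\mathrm{WH}(q^\tau\alpha^\sim,\alpha\alpha^\sim),\qquad Q_\star=\mathrm{WH}(G_\star\Phi_{\varrho p},\Phi_p).\tag{7}
$$
*It is unbiased if and only if $q^\tau/\alpha\in\mathcal W_+$.*

See Appendix A for the proof.

**Remark 1.** Formula (7) does not contain the spectrum of $\varrho$, which is the part of the noise model that can be confused with the fault. Every covariance in (7) has $p$ as a factor, and $p$ is uncorrelated with any exogenous fault.

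## 4 Data-driven self-tuning fault estimation

### 4.1 Design and regret bound

The design is updated at doubling times. For $j\ge1$, put
$$
t=2^j,\qquad\delta=2^{-\sqrt j},\qquad\langle x,x'\rangle=\frac1t\sum_{t<k\le2t}x(k)x'(k)^{\mathrm T}.
$$
Let $X_\delta$ be the matrix $X$ with its singular values below $\delta$ set to zero, and write $\operatorname{rank}_\delta X=\operatorname{rank}X_\delta$. A row $x$ *depends on* the rows of $X$ if $\operatorname{rank}_\delta[x;X]=\operatorname{rank}_\delta X$. Its *coefficients* on those rows are $xX_\delta^\dagger$.

Define the block matrix
$$
M(m)=\big[\langle q^iz,q^l\tilde\eta\rangle\big]_{0\le i\le m,\ 0\le l\le2m}.
$$
We label its rows by the delayed signals that generate them, with the sign chosen as in $s$.

**Algorithm 1 (Self-tuning fault estimation).** Set $\hat f(k)=0$ for $k\le4$. At each time $2t$, do the following.

1. *Order.* Let $\hat n$ be the largest of $0$ and the numbers $\operatorname{rank}_\delta M(m)-(m+1)n_u$, $0\le m\le j$. Put $\hat L=2n_u\hat n$.

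2. *Parity relations.* In $M(\hat L)$, test for each $i$ whether row $h_i$ depends on the rows $h_{i'}$ ($i'>i$) and $q^lh$ ($1\le l\le\hat L$). The coefficients of each dependence give a row of $\hat P$.

3. *Fault relation.* Find the least $m\le\hat L$ such that row $q^ms$ depends on the rows $q^ls$ ($l<m$) and $q^lh$ ($0\le l\le\hat L$). The coefficients give $\hat\alpha$ and $\hat\beta$. Put $\hat r=\hat\alpha s-\hat\beta h$ and $\hat p=\hat Ph$.

4. *Spectra.* Let the row $\hat c_m$ list the entries of $\langle\hat p,q^m\hat p\rangle$, $\langle\hat r,q^m\hat p\rangle$ and $\langle q^m\hat r,\hat p\rangle$. Put $\hat H(m)=[\hat c_{i+l}]_{i,l=0}^m$ and $\hat d=\operatorname{rank}_\delta\hat H(j)$. The coefficients of the last row of $\hat H(\hat d)$ on its other rows define a linear recursion. Use it to continue $\hat c_0,\dots,\hat c_{\hat d-1}$ to all lags, and assemble $\hat\Phi_p$ and $\hat\Phi_{\varrho p}$.

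5. *Estimate.* Compute $\hat G$ and $\hat Q$ from (7) with the estimated quantities. For $2t<k\le4t$, output $\hat f(k)=(\hat G\hat r-\hat Q\hat p)(k)$, with the filters run from time $1$. If any step is undefined, output zero.

The algorithm uses only the data, the fault channels, the probing variance and $\tau$. It needs no knowledge of the order, the relative degree, the controller or the exponent $a$.

**Theorem 2.** *Let Assumptions 1–4 hold with $4a+2b<1$. Then Algorithm 1 satisfies*
$$
R_T=O_P(\psi(T)),\qquad\text{and}\qquad R_T=O(\psi(T)\log^2T)\ \text{ almost surely}.
$$
*In particular, if an unbiased decoupled filter exists, then almost surely*
$$
\frac1T\sum_{k\le T}|\hat f(k)-f_1(k-\tau)|^2\to V_\star .
$$

The proof is in Appendices B and C. The constants depend on the loop, and no uniformity over plants is claimed.

**Remark 2.** It matters that Step 2 uses only the channels that carry no fault. Faults of size $t^a$ inflate the errors of $\hat\alpha$ and $\hat\beta$ by $t^a$, but they do not inflate the error of $\hat P$. The latter is multiplied by $t^{2a}$ in Step 4, where the fault in $\hat r$ correlates with its leakage into $\hat p$. Both error paths therefore contribute the same order $t^{2a+b-1/2}$ to the estimate.

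### 4.2 Fault compensation

Theorem 2 allows the controller to use $\hat f$ itself, although this estimate depends discontinuously on the data.

**Corollary 1.** *Let Assumptions 1 and 4 hold, and let $f$ be deterministic with $\sum_{k\le T}|f(k)|^2=O(T)$. Let $u_c$ be the output of an internally stabilizing linear time-invariant controller plus $\varphi(\hat f(k-1))$, where $\varphi$ is bounded and Lipschitz. Let $\eta(k)$ be a vector of independent symmetric signs $\pm\sigma$ with probability $k^{-1/2}$, and zero otherwise.*

*Let $\xi^\star$ be the state of the same loop with $f^\star$ in place of $\hat f$ and with no probing. Then*
$$
\sum_{k\le T}|\xi(k)-\xi^\star(k)|^2=O_P(\sqrt T).
$$

*Proof.* The loop is a stable linear system driven by $w$, $v$, $f$ and the bounded signal $\varphi+\eta$. Hence Assumption 2 holds with $a=0$.

Setting $m+1$ consecutive probing samples to zero changes nothing if they contain no pulse. Otherwise their norms sum to at least $\sigma$, while $u(k)$ changes by a bounded amount. Hence Assumption 3 holds, and Theorem 2 applies with $b=1/4$.

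The signal $f^\star=\Lambda_\star f_1+\Theta_\star\nu$ is the same in both loops. Stability therefore bounds the sum by $\kappa\big(R_T+\sum_{k\le T}|\eta(k)|^2\big)$, and both terms are $O_P(\sqrt T)$. ∎

## 5 Limits of data-driven fault estimation

The rate $\psi(T)$ is unavoidable even when only one gain is unknown.

Fix a plant that satisfies Assumptions 1 and 4 and has $\Lambda_\star\ne0$. Fix an internally stabilizing linear time-invariant output-feedback controller, causal as in (3), and set the other faults to zero. Let $x$ be the signal to which $f_1$ is added, that is, an actuator command or a noisy sensor reading. Then
$$
x=x^\circ+\Omega(q)f_1,\tag{8}
$$
where $x^\circ$ is the fault-free response and $\Omega\in\mathcal W_+$ is strictly causal.

Let $\mathcal P_g$ be the plant in which this channel has gain $g$. Thus the actuator delivers $g(x+f_1)$, or the sensor reports $gx+f_1$.

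**Theorem 3.** *Suppose that $2a+2b<1$ and that one of the following holds:*

*(i) $b=0$, and the channel is either an actuator or a sensor with $\Omega\ne0$;*

*(ii) the channel is an actuator driven by the probing signal only.*

*For all $\varepsilon,\rho>0$ there are $c>0$ and a probability distribution on pairs $(g,f)$, with $|g-1|\le\varepsilon$ and $|f(k)|\le\rho k^a$, that has the following properties. Every pair satisfies Assumptions 1–4, and every causal estimator satisfies*
$$
\Pr\big(R_T\ge c\,\psi(T)\big)\ge\tfrac12\qquad\text{for all large }T .
$$
*Consequently, no estimator achieves $R_T/\psi(T)\to0$ in probability for all these pairs. The same holds, with a smaller $c$, if the estimator also receives an independent fault-free record of fixed length from the same loop.*

See Appendix D for the proof. Theorems 2 and 3 together give an exact threshold.

**Corollary 2.** *Fix $a\ge0$ and a probing signal with $0\le b<1/2$. A procedure achieving $R_T/T\to0$ in probability for all loops that satisfy Assumptions 1–4 exists if and only if $4a+2b<1$.*

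*Proof.* Sufficiency is Theorem 2. If $4a+2b\ge1$, put $a'=(1-2b)/4\le a$. Then $2a'+2b<1$, and the rate for $a'$ is $\psi(T)=T$. Apply Theorem 3(ii) with $a'$ to the open-loop plant $y=q(u+f)+v$ with $\tau=1$. ∎

## 6 Examples

*Knowing the dynamics is not enough.* Let $y_i=q(u+f)+v_i$ for $i=1,2$, with independent noises of variances $\sigma_1^2,\sigma_2^2$, and let $\tau=1$. Then
$$
r=\tfrac12(y_1+y_2)-qu,\qquad p=y_1-y_2,\qquad G_\star=1,\qquad Q_\star=\frac{\sigma_1^2-\sigma_2^2}{2(\sigma_1^2+\sigma_2^2)} .
$$
The plain inverse $r$ has error variance $(\sigma_1^2+\sigma_2^2)/4$, whereas $V_\star=\sigma_1^2\sigma_2^2/(\sigma_1^2+\sigma_2^2)$. The ratio of the two can be arbitrarily large.

*The optimal variance cannot be learned.* Let $y=u+f+v$ and $\tau=0$. The data have the same law when $f=0$ and $\Sigma_v=2$ as when $f$ is standard white Gaussian noise and $\Sigma_v=1$. The optimal estimator is $y-u$ in both cases, but $V_\star$ differs. Calibrating an alarm threshold therefore still requires information such as fault-free data.

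*Exogeneity cannot simply be dropped.* For $y=gu+f+v$, the pairs $(g,f)=(2,0)$ and $(g,f)=(1,u)$ give identical data under any probing, while their optimal estimates differ by $u$.

## 7 Conclusions

For exogenous additive faults on known channels, and under Assumptions 1–4, random probing makes a fault-free experiment unnecessary for estimation. The model-based optimum is learned during faulty closed-loop operation. The regret is logarithmic for signals of bounded power and constant probing, and of order $T^{4a+2b}$ when $0<4a+2b<1$. These orders, and the threshold $4a+2b=1$, are sharp over the class considered. Finite-time bounds with explicit plant-dependent constants are left open.

## Appendix A. Proof of Theorem 1

We use the following facts from [5]. The left kernel of a polynomial matrix has a minimal polynomial basis. This basis generates all polynomial kernel vectors and has full row rank at every complex point. Its ordered degrees do not exceed those of any other polynomial basis. If the matrix has $n_u$ columns and degree at most $n$, Cramer's rule therefore bounds these degrees by $n_un$.

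**The matrix $P$.** Let $n_p$ be the dimension of the left kernel of $N_h$ over the rational functions. A minimal basis of this kernel lies in $\mathcal V$, so the constant coefficients of the elements of $\mathcal V$ form a space of dimension $n_p$. Hence $P$ has $n_p$ linearly independent rows. By norm minimality, each row is orthogonal to every element of $\mathcal V$ with zero constant coefficient.

We claim that $P(q_0)$ has full row rank for $|q_0|\le1$. The argument is the classical one for the zeros of orthogonal polynomials. If the claim fails, some nonzero complex combination of the rows equals $(q-q_0)\vartheta$, and $q\vartheta$ lies in the complexification of $\mathcal V$. Orthogonality in the coefficient inner product gives
$$
\|\vartheta\|_2^2=q_0\,(\vartheta,q\vartheta).
$$
The rows $\vartheta$ and $q\vartheta$ have equal norms and are not proportional, so this contradicts the strict Cauchy–Schwarz inequality.

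**All decoupled filters.** Choose unimodular $U,V$ such that $UN_hV$ is in Smith form, with nonzero diagonal entries $d_1,\dots,d_m$. Write $N_sV=(e_1,\dots,e_{n_u})$ and $W=W'U$. Condition (5) becomes
$$
\Lambda e_i=W'_id_i\quad(i\le m),\qquad\Lambda e_i=0\quad(i>m).
$$
Assumption 4 forces $e_i=0$ for $i>m$. Hence $\alpha$ exists and is the least common denominator of the fractions $e_i/d_i$.

The polynomials $\alpha$ and $\alpha e_i/d_i$ have no common factor, so
$$
1=x_0\alpha+\sum_ix_i\,\alpha e_i/d_i
$$
for some polynomials $x_i$. Multiplying by $\Lambda$ shows that every decoupled filter has $\Lambda=G\alpha$, where $G=x_0\Lambda+\sum_ix_iW_i'\in\mathcal W_+$. By Assumption 4, $\alpha$ has no zero on the unit circle.

Let $(\alpha_i,\beta_i)$ be a minimal basis of the left kernel of $[N_s;-N_h]$. Then $\alpha$ is the greatest common divisor of the $\alpha_i$. It is a combination of them with polynomial coefficients of degree at most $n_un$. The same combination of the $\beta_i$ has degree at most $L$, which proves the degree bounds.

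For a decoupled filter, $(W-G\beta)N_h=0$. Thus $W-G\beta=Q'U_2$ with $Q'\in\mathcal W_+$, where $U_2$ consists of the last $n_p$ rows of $U$. Likewise $P=JU_2$ for a square polynomial matrix $J$. Since $P$ has full row rank on the closed unit disc, $J^{-1}\in\mathcal W_+$. The decoupled estimators are therefore exactly
$$
Gr-Qp,\qquad G,Q\in\mathcal W_+ .
$$

**Positivity of $\Phi_p$.** Suppose that $\Phi_p(q_0)$ is singular for some $|q_0|=1$. Take a null combination of the rows of $P(q_0)$ and pad it with zeros. This gives a nonzero row $x=(x_u,x_y)$ with
$$
xN(q_0)=0,\qquad x\Phi_\nu(q_0)x^{\mathrm H}=0 .
$$
Since $\Sigma_v>0$, we have $x_y=0$. Put $\lambda=1/q_0$ and $\chi=x_uK_0(\lambda I-A_0)^{-1}$. The two identities give $\chi B=-x_u\ne0$ and $\chi\Sigma_w=0$. Moreover,
$$
\chi(\lambda I-A)=x_uK_0+\chi BK_0=0,
$$
which contradicts Assumption 1.

**Optimization.** The bias $\|G\alpha-q^\tau\|_2$ depends only on $G$. Its normal equations are $[G\alpha\alpha^\sim]_+=[q^\tau\alpha^\sim]_+$. Given $G_\star$, the normal equations for the variance of $G_\star\varrho-Qp$ are $[Q\Phi_p]_+=[G_\star\Phi_{\varrho p}]_+$. Both quadratic problems are strictly convex, which proves (7) and uniqueness. The bias vanishes exactly when $G\alpha=q^\tau$ has a solution in $\mathcal W_+$. ∎

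## Appendix B. Lemmas for Theorem 2

In Appendices B and C, the symbols $O(\cdot)$ and $o(\cdot)$ hold almost surely, with constants that may depend on the sample path. Define
$$
\begin{aligned}
Z_j(m)=t\sum_{i,l=0}^m\Big(&t^{-2b}|\langle q^i\nu,q^l\tilde\eta\rangle|^2+t^{-2a-2b}|\langle q^if,q^l\tilde\eta\rangle|^2\\
&+t^{-2a}|\langle q^if,q^l\nu\rangle|^2+|\langle q^i\nu,q^l\nu\rangle-\Sigma_\nu(l-i)|^2\Big).
\end{aligned}
$$

**Lemma 1.** *For $m\le t$, $\mathrm EZ_j(m)\le\kappa(m+1)^2$. Almost surely, $Z_j(3j)\le j^4$ for all large $j$. For each fixed $m$, almost surely $Z_j(m)\le j^2$ for all large $j$.*

*Proof.* In the first two averages the summands are uncorrelated. Their bounds follow from $\mathrm E|\tilde\eta(k)|^2\le\kappa k^{2b}$, $\mathrm E|\nu(k)|^2\le\kappa$ and $\sum_{k\le2t}|f(k)|^2\le\kappa t^{1+2a}$.

For the stationary part of $\nu$, the third average has second moment at most $\kappa t^{2a-1}$, because $\Phi_\nu$ is bounded. The fourth expression has second moment at most $\kappa/t$, by the Gaussian fourth-moment formula and the summability of $\Sigma_\nu$. The transient adds at most $\kappa t^{a-1/2}$ and $\kappa/t$ to the respective root mean squares.

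The remaining claims follow from Markov's inequality and the Borel–Cantelli lemma. ∎

The next lemma shows that the controller cannot cancel the probing signal.

**Lemma 2.** *If $2a+2b<1$, then for fixed $m$ the matrix $[\langle q^i\ell,q^l\tilde\eta\rangle]_{i,l=0}^m$ is eventually invertible, and both it and its inverse are $O(1)$.*

*Proof.* Let $\mathcal F_k$ be generated by the entire sequences $w,v$ and by $\eta(1),\dots,\eta(k)$. The variances of the entries of $\eta(k)\tilde\eta(k)^{\mathrm T}$ are at most $\kappa k^{2b}$. Kolmogorov's strong law gives
$$
\frac1T\sum_{k\le T}\eta(k)\tilde\eta(k)^{\mathrm T}\to I,\qquad\text{so}\qquad\sum_{k\le T}k^{2b}|\eta(k)|^2=O(T).\tag{9}
$$

Suppose that $x(k)$ is $\mathcal F_{k-1}$-measurable and $\sum_{k\le T}|x(k)|^2=O(T^{1+2a})$. Then $\sum_kk^{2b-2}|x(k)|^2<\infty$. A series of martingale differences with bounded conditional variances, multiplied by predictable weights, converges almost surely on the event that the weights are square summable [14]. Apply this to the differences $k^{-b}\tilde\eta(k)$ and the weights $k^{b-1}x(k)$. Kronecker's lemma yields
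$$
\frac1T\sum_{k\le T}x(k)\tilde\eta(k)^{\mathrm T}\to0.\tag{10}
$$

Block $(i,l)$ is an average of $\ell(k+d)\tilde\eta(k)^{\mathrm T}$ with $d=l-i$. For $d<0$ it tends to zero by (10). For $d=0$ it tends to $I$ by (9) and (10), because $\ell(k)-\eta(k)$ is $\mathcal F_{k-1}$-measurable.

Now let $d>0$. If $a=b=0$, the block is bounded by the Cauchy–Schwarz inequality. Otherwise, let $x(k)$ be the value that $\ell(k+d)$ takes when $\eta(k),\dots,\eta(k+d)$ are replaced by zero. It is $\mathcal F_{k-1}$-measurable. Assumption 3 and (2) give
$$
|\ell(k+d)-x(k)|\le\kappa\sum_{i'=0}^d|\eta(k+i')| .
$$
Hence (10) applies to $x$. The remainder satisfies
$$
|\ell(k+d)-x(k)|\,|\tilde\eta(k)|\le\kappa\sum_{i'=0}^d(k+i')^{2b}|\eta(k+i')|^2,
$$
and its average is bounded by (9).

The matrix is thus a bounded upper triangular matrix with unit diagonal, plus $o(1)$. The claim follows. ∎

**Lemma 3.** *Let $X_j$ be matrices of fixed size whose nonzero singular values are bounded away from zero. If $|\hat X_j-X_j|=o(\delta)$, then eventually $\operatorname{rank}_\delta\hat X_j=\operatorname{rank}X_j$, and*
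$$
|(\hat X_j)_\delta^\dagger-X_j^\dagger|=O(|\hat X_j-X_j|).
$$

*Proof.* Weyl's inequality gives the rank statement. It also shows that $|(\hat X_j)_\delta-X_j|\le2|\hat X_j-X_j|$ and that $(\hat X_j)_\delta^\dagger$ is bounded. For matrices of equal rank, $|Y^\dagger-X^\dagger|\le2|Y^\dagger||X^\dagger||Y-X|$ by [21]. ∎

## Appendix C. Proof of Theorem 2

Let $c_m$ be the row of stationary covariances that corresponds to $\hat c_m$, with $(\varrho,p)$ in place of $(\hat r,\hat p)$. Define $H(m)$ accordingly.

The sequence $c_m$ satisfies a scalar linear recursion with characteristic polynomial $\lambda^{m_1}\det(\lambda I-A_0)$ for some $m_1$. Its recursion of least order $d$ is therefore stable. For $m\ge d$, the matrix $H(m)$ has rank $d$ and its first $d$ rows are independent. Indeed, a combination of shifts of the sequence vanishes identically once its first $d$ terms vanish.

Put
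$$
m_0=2L+2d,\qquad\epsilon=t^{b-1/2}Z_j(m_0)^{1/2},\qquad\omega=t^{2a}\epsilon .
$$
By Lemma 1, $\omega=O(jt^{(\gamma-1)/2})$. Since $\gamma<1$, any power of $j$ times $t^{(\gamma-1)/2}$ is $o(\delta)$.

**Order.** By (4),
$$
M(m)=\mathcal N(m)\Gamma(m)+E(m).
$$
Here $\mathcal N(m)=[N_{l-i}]_{i\le m,\,l\le m+n}$ is the convolution matrix of $N$, and $\Gamma(m)=[\langle q^i\ell,q^l\tilde\eta\rangle]_{i\le m+n,\,l\le2m}$. The last term contains the correlations of $\nu+Sf$ with $\tilde\eta$, so
$$
|E(m)|\le\kappa t^{a+b-1/2}Z_j(2m)^{1/2}=o(\delta)\quad\text{uniformly for }m\le j .
$$

The range of $\mathcal N(m)$ consists of the noise-free and fault-free trajectories of length $m+1$ that start in the reachable subspace. Its dimension is at most $(m+1)n_u+n$, with equality for $m\ge n$ by observability. Weyl's inequality gives $\hat n\le n$ eventually.

For fixed $m\ge n$, the matrix $\Gamma(m)$ consists of rows of the square matrix in Lemma 2, taken with $2m$ in place of $m$. It is therefore bounded and has full row rank, with singular values bounded away from zero. Lemma 3 with $m=n$ gives $\hat n\ge n$. Thus $\hat L=L$ eventually.

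**Relations.** Any selection of rows of $\mathcal N(L)\Gamma(L)$ has the same linear dependences as the corresponding rows of $\mathcal N(L)$. Its nonzero singular values are bounded above and away from zero. The dependences are the coefficient vectors of the polynomial rows that annihilate $N$.

The pseudo-inverse selects the coefficients of least norm. Hence Steps 2 and 3, applied to $\mathcal N(L)\Gamma(L)$ with exact ranks, return exactly $P$, $\alpha$ and $\beta$.

The rows of $E(L)$ that belong to $h$ contain no fault and are $O(\epsilon)$. Those that belong to $s$ are $O(t^a\epsilon)$. By Lemma 3, all rank decisions are eventually correct, and
$$
\|\hat P-P\|_1=O(\epsilon),\qquad\|\hat\alpha-\alpha\|_1+\|\hat\beta-\beta\|_1=O(t^a\epsilon).\tag{11}
$$

For a signal $x$, put $\|x\|^2=t^{-1}\sum_{k\le4t}|x(k)|^2$. Then $\|Xx\|\le\|X\|_1\|x\|$ for $X\in\mathcal W_+$, and $|\langle q^ix,q^lx'\rangle|\le\|x\|\|x'\|$ for all $i,l\ge0$. The ergodic theorem gives $\|\nu\|=O(1)$, and Assumption 2 then gives $\|z\|=O(t^a)$. By (6) and (11),
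$$
\|p\|=O(1),\qquad\|r\|=O(t^a),\qquad\|\hat p-p\|=O(t^a\epsilon),\qquad\|\hat r-r\|=O(\omega).\tag{12}
$$

**Spectra.** Uniformly in the lags, (12) gives
$$
|\langle q^i\hat r,q^l\hat p\rangle-\langle q^ir,q^lp\rangle|\le\|\hat r-r\|\|\hat p\|+\|r\|\|\hat p-p\|=O(\omega).
$$
The same bound holds for the sample covariances of $\hat p$. Substituting (6) and using the last two terms of $Z_j$, we obtain, uniformly for $m\le2j$,
$$
|\hat c_m-c_m|=O\big(\omega+t^{a-1/2}Z_j(m+L)^{1/2}\big).\tag{13}
$$

By Lemma 1, $|\hat H(j)-H(j)|=O(j^3t^{(\gamma-1)/2})=o(\delta)$. The matrix $H(j)$ has rank $d$, and its $d$th singular value is at least that of its submatrix $H(d)$. Hence $\hat d=d$ eventually.

For $m\le2d$, the right side of (13) is $O(\omega)$. By Lemma 3, the recursion coefficients and the initial values are both estimated with error $O(\omega)$.

Let $F$ and $\hat F$ be the true and estimated companion matrices. Since $F$ is Schur stable, there is $\lambda<1$ such that eventually $|F^m|,|\hat F^m|\le\kappa\lambda^m$ for all $m$. Telescoping gives
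$$
|\hat F^m-F^m|\le\kappa m\lambda^{m-1}|\hat F-F| .
$$
Summing over $m$ yields
$$
\|\hat\Phi_p-\Phi_p\|_1+\|\hat\Phi_{\varrho p}-\Phi_{\varrho p}\|_1=O(\omega).
$$

**Regret.** By the positivity statements in Theorem 1, Step 5 is eventually well defined. By (1) and (11),
$$
\|\hat G-G_\star\|_1=O(t^a\epsilon),\qquad\|\hat Q-Q_\star\|_1=O(\omega).
$$
For $2t<k\le4t$,
$$
\hat f-f^\star=(\hat G-G_\star)r+\hat G(\hat r-r)-(\hat Q-Q_\star)p-\hat Q(\hat p-p).
$$
By (12), each of the four terms has norm $O(\omega)$. This interval therefore contributes $O(t\omega^2)=O(t^\gamma Z_j(m_0))$ to the regret.

Consequently there is an almost surely finite $K$ such that, for all $T$,
$$
R_T\le K\Big(1+\sum_{j:\ m_0\le2^j\le T}2^{j\gamma}Z_j(m_0)\Big).
$$
By Lemma 1, the sum has expectation at most $\kappa\psi(T)$, and it is $O(\psi(T)\log^2T)$ almost surely. This proves both regret bounds.

In particular, $R_T/T\to0$ almost surely. In the unbiased case $f^\star-q^\tau f_1=\Theta_\star\nu$, whose mean square tends to $V_\star$ by the ergodic theorem. The triangle inequality gives the last claim. ∎

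## Appendix D. Proof of Theorem 3

**The prior.** Reduce $\varepsilon$ so that $\varepsilon\le1/2$, $\varepsilon\|\Omega\|_1\le1/2$, and the controller stabilizes $\mathcal P_g$ for $|g-1|\le\varepsilon$.

The data of $\mathcal P_g$ with fault $f_1$ coincide with those of $\mathcal P_1$ with the equivalent fault
$$
e=(g-1)x+g_0f_1,
$$
where $g_0=g$ for an actuator and $g_0=1$ for a sensor. By (8), $x=x^\circ+\Omega e$.

Let $\chi_0,\chi_1,\dots$ be independent of each other and of $(w,v,\eta)$, with density $\mu(\chi)=\cos^2(\pi\chi/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$. Set
$$
g=1+\varepsilon\chi_0,\qquad\phi(k)=\rho_k\chi_k,\qquad\rho_k=\tfrac13\rho k^a,\qquad f_1=g_0^{-1}\big(1-(g-1)\Omega\big)\phi .
$$
Then $|f_1(k)|\le\rho k^a$. Assumptions 1 and 4 are unaffected by a nonzero channel gain. Assumptions 2 and 3 hold because the loop is linear, time-invariant and stable.

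Solving for $e$ gives
$$
e=\phi+m_g,\qquad m_g=(g-1)\big(1-(g-1)\Omega\big)^{-1}x^\circ,
$$
and hence $\partial_gm_g=(1-(g-1)\Omega)^{-2}x^\circ$. In case (i), $x^\circ$ has bounded second moments. In case (ii), $\Omega=0$ and $x^\circ$ is a component of $\eta$. In both cases, uniformly in $g$,
$$
\mathrm E|\partial_gm_g(k)|^2\le\kappa k^{-2b}.
$$

**Information about the gain.** The data up to time $k$ are a function of $(w,v,\eta)$ and $e(1),\dots,e(k)$, and this function does not involve $g$. We may give all these variables to the estimator.

Conditionally on $(w,v,\eta)$, the joint density of $g$ and $e(1),\dots,e(k)$ is
$$
\mathsf p(g,e)=\frac1\varepsilon\,\mu\Big(\frac{g-1}\varepsilon\Big)\prod_{l\le k}\frac1{\rho_l}\,\mu\Big(\frac{e(l)-m_g(l)}{\rho_l}\Big).
$$
The terms of the score $\partial_g\log\mathsf p$ are orthogonal, because each $(\mu'/\mu)(\chi_l)$ has zero mean. Therefore
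$$
J_k:=\mathrm E(\partial_g\log\mathsf p)^2\le\frac{\pi^2}{\varepsilon^2}+\kappa\sum_{l\le k}l^{-2a-2b}\le\kappa k^{1-2a-2b}.
$$

The outputs of an independent fault-free record have, given its own probing signal, a nondegenerate Gaussian density that is smooth in $g$. Including this factor in $\mathsf p$ adds only a constant to $J_k$.

Since $\mathsf p$ is continuously differentiable and compactly supported in $g$, we have $\sup_g\mathsf p\le\int|\partial_g\mathsf p|\,dg$. The Cauchy–Schwarz inequality then gives
$$
\mathrm E\int\sup_g\mathsf p\,de\le J_k^{1/2}.
$$

Put $\theta=1/g$ for an actuator and $\theta=g$ for a sensor. For any number $\hat\theta$ and any $\lambda>0$, the set of $g\in[1/2,3/2]$ with $|\theta-\hat\theta|\le\lambda$ has length at most $5\lambda$. Thus every statistic $\hat\theta$ of the data up to time $k$ satisfies
$$
\Pr(|\hat\theta-\theta|\le\lambda)\le\kappa\lambda k^{1/2-a-b}.\tag{14}
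$$

**From the gain to the estimate.** Changing the channel gain multiplies the fault-free part of $s$ by $\theta$, relative to $h$. The map $(\Lambda,W)\mapsto(\Lambda,\theta W)$ is therefore a bijection from the decoupled filters of $\mathcal P_1$ to those of $\mathcal P_g$. It preserves the bias and multiplies every variance by $\theta^2$. Hence the optimal estimate for $\mathcal P_g$ is
$$
f^\star=\Lambda_\star s-\theta\zeta,\qquad\zeta=W_\star h,
$$
where $\Lambda_\star$ and $W_\star$ belong to $\mathcal P_1$.

Viewing the data as generated by $\mathcal P_1$ gives $\zeta=\Lambda_\star(s-e)-\Theta_\star\nu$. Here $s=-x$ for an actuator and $s=x+e$ for a sensor. Thus $\zeta$ equals $\Xi\phi$ plus a function of $(g,w,v,\eta)$, where
$$
\Xi=-\Lambda_\star(1+\Omega)\ \text{ for an actuator},\qquad\Xi=\Lambda_\star\Omega\ \text{ for a sensor}.
$$
In both cases $\Xi\ne0$. Choose $i$ with $\Xi_i\ne0$, and condition on all the underlying variables except $\chi_{k-i}$. For $k>2i$ this gives
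$$
\Pr(|\zeta(k)|\le\lambda k^a)\le\kappa\lambda.\tag{15}
$$

Given any causal estimator, define the statistic $\hat\theta=\big((\Lambda_\star s)(k)-\hat f(k)\big)/\zeta(k)$. Then
$$
\hat f(k)-f^\star(k)=\zeta(k)(\theta-\hat\theta).
$$
By (14) and (15), there is $c_1>0$, independent of the estimator, such that the event
$$
\mathcal B_k=\big\{|\hat f(k)-f^\star(k)|^2<c_1k^{\gamma-1}\big\}
$$
has probability at most $1/4$ for every $k>2i$.

Apply Markov's inequality to $\sum_{2i<k\le T}k^{\gamma-1}1_{\mathcal B_k}$. With probability at least $1/2$,
$$
R_T\ge\frac{c_1}2\sum_{2i<k\le T}k^{\gamma-1},
$$
which proves the bound.

Finally, suppose that $R_T/\psi(T)\to0$ in probability for every pair $(g,f)$. Dominated convergence would give the same limit under the prior, contradicting this bound. ∎
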